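# Sharp Low-Rank Approximation of the Impact of Latent Factors in Gumbel Auto-regressive Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse plus low-rank methods for time series assume that $r$ hidden series add a matrix of rank about $r$ to the maximum likelihood estimate of the evolution matrix. Bahadori, Liu and Xing derived this for Gumbel auto-regressive processes from a first-order expansion. We determine how accurate such a description can be.

Consider stable processes with one lag, known scale and any number of observed series, in which ignoring the hidden series costs each observed series at most $h$ in expected log-likelihood. We prove that the worst-case row-wise error of the best rank-$k$ approximation to the asymptotic bias has order
$$r^{2^{j-1}}k^{-(j+1)/2}\qquad\text{for } r^{2^{j-1}}\le k\le r^{2^j},\quad j=1,2,\dots,$$
with constants depending only on $h$ and $j$. Thus rank $r$ can leave a constant error. The error falls as $r/k$ until $k=r^2$, and the exponent then grows by one half each time $k$ is squared. For fixed $r$ and $h$ the error is $\exp(-\Theta(k^{1/r}))$. The lower bounds come from sparse networks on which the estimator evaluates an arithmetic circuit.

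**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Time Series Analysis

**Keywords:** Latent Factors, Extreme Values, Approximate Rank, Lower Bounds

## 1. INTRODUCTION

Records of extremes, such as daily maximum wind speeds, are driven both by local interactions and by large systems that no station measures. A model fitted to the measured series alone mixes the two. In Gaussian models the hidden part is an additive matrix of low rank, and convex optimization can remove it [4, 7].

Bahadori, Liu and Xing [1] extended this approach to *generalized linear auto-regressive processes* (GLARPs), including a new Gumbel model for extremes. Their Theorem 3.1 states that, with $r$ hidden series and $K$ lags, the maximum likelihood estimate of each evolution matrix converges to the true matrix plus a matrix of rank at most $rK$. In the Gumbel case, their argument linearizes the exponential in the score equation. This leaves open what the discarded terms contribute. A remainder that needs rank proportional to the network size would undermine the approach, whereas a remainder that is nearly low-rank would only call for a larger rank budget.

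We answer this question with matching upper and lower bounds. Table 1 gives the worst-case error left after the best matrix of rank $k$ is removed.

**Table 1: Worst-case error for stable one-lag processes with bounded misfit (defined in Section 2).**

| Rank $k$ | Order of the error |
|---|---|
| $r\le k\le r^2$ | $r/k$ |
| $r^2\le k\le r^4$ | $r^2/k^{3/2}$ |
| $r^4\le k\le r^8$ | $r^4/k^2$ |
| $r^{2^{j-1}}\le k\le r^{2^j}$, $j$ fixed | $r^{2^{j-1}}/k^{(j+1)/2}$ |
| $k\to\infty$, $r$ fixed | $\exp(-\Theta(k^{1/r}))$ |

In particular, no exact rank bound in terms of $r$ and $K$ holds. An approximate version does hold: for bounded misfit, rank $O(rK/\varepsilon)$ gives accuracy $\varepsilon\le1$, whatever the size, sparsity or mixing time of the network. For one lag and $1/r\le\varepsilon\le c(h)$, this order is optimal.

Our results concern the large-sample limit of the Gumbel maximum likelihood estimator. We do not treat the count models of [1].

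## 2. PRELIMINARIES AND RELATED WORK

**Notation.** There are $p$ observed series $\mathbf x(t)$, $r$ hidden series $\mathbf z(t)$ and $K$ lags. We put $d=rK$. For a matrix $M$, we write $M_i$ for its $i$th row and $s_1(M)\ge s_2(M)\ge\cdots$ for its singular values. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Scalar functions act coordinatewise, and $\circ$ is the coordinatewise product.

**Gumbel GLARP.** The model of [1, Eqs. (3), (7)] is
$$\begin{bmatrix}\mathbf x(t)\\ \mathbf z(t)\end{bmatrix}=\sum_{\ell=1}^K\begin{bmatrix}A^{(\ell)}&B^{(\ell)}\\ C^{(\ell)}&D^{(\ell)}\end{bmatrix}\begin{bmatrix}\mathbf x(t-\ell)\\ \mathbf z(t-\ell)\end{bmatrix}+\mathbf b+\sigma\boldsymbol\xi(t).\tag{1}$$
The innovations $\xi_i(t)$ are independent standard Gumbel variables minus Euler's constant $\gamma_E$. We assume the model is *stable*, meaning that its companion matrix has spectral radius below one, and we use its stationary solution. The scale $\sigma$ is known and intercepts are fitted. We may therefore take $\sigma=1$ and center every series.

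Stack the $K$ past values of $\mathbf x$ and of $\mathbf z$ into $X\in\mathbb R^{pK}$ and $Z\in\mathbb R^d$, and stack the lags of $A$ and $B$ side by side. Then $x_i(t)=A_iX+B_iZ+\xi_i(t)$. Let $\widehat A_T$ be the Gumbel maximum likelihood estimate from $T$ observations with $Z$ omitted. The *bias* is $L=\lim_T\widehat A_T-A$.

**Approximation Error.** Put $\|\mathbf v\|_X^2=\operatorname{Var}(\mathbf vX)/\operatorname{Var}(\xi_1(t))$ and
$$e_k(L)=\min_{\operatorname{rank}\widetilde L\le k}\ \max_i\|L_i-\widetilde L_i\|_X .\tag{2}$$
This is the best accuracy with which $A$ can be recovered by subtracting a matrix of rank $k$ from the limit of the estimate. When $K=1$, each observed series carries its own fresh innovation, so $\|\mathbf v\|_X\ge\|\mathbf v\|$.

The *misfit* of the model is
$$\max_i\ \min_{\mathbf v}\ \log\mathbb E\exp(\mathbf vX-B_iZ).\tag{3}$$
By Lemma 3.1 below, it is the largest loss of expected log-likelihood that any one series suffers when $Z$ is omitted. We assume it is at most a constant $h>0$, which need not be small.

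**Learning with Hidden Factors.** Jalali and Sanghavi [7, Lemma 1] showed that the least squares bias is $B\operatorname{Cov}(Z,X)\operatorname{Cov}(X)^{-1}$, whose rank is at most $d$. Estimation under this structure is studied in [3, 7], and Mei and Moura [12] use a sparse plus low-rank model with a nonlinear link.

The closest recent work is by Lee and Ning [8]. Using the theory of misspecified likelihoods [15], they observe that in canonical generalized linear models the bias leaves the column space of $B$. They then change the estimating equation. Under a pervasive factor model, their new bias is low-rank up to $O(1/p)$ per row. We keep the likelihood and assume no factor model. We know of no earlier upper or lower bounds on (2) for the Gumbel model.

**Approximate Rank.** Truncated Taylor series give low-rank approximations of analytic families; see Cohen and DeVore [5] and Udell and Townsend [14]. The upper bound in Theorem 3.4 uses this argument, whose rank can grow exponentially with the number of parameters. Udell and Townsend reduce the rank to $O(\varepsilon^{-2}\log p)$ for entrywise error, with model-dependent constants. Theorem 3.2 controls whole rows, has no dependence on $p$, and gives a rank linear in $d$ at any fixed accuracy.

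The rate $\exp(-\Theta(k^{1/r}))$ is known for the class of all bounded holomorphic functions of $r$ variables [2]. We show that the Gumbel bias already attains it.

Three ingredients are borrowed:

- Measuring a set by an enclosing ellipsoid is standard for factorization norms [10].
- The first case of our product inequality is the usual Cauchy–Schwarz argument for Hadamard products [6].
- Our gate adapts the four-unit multiplication gadget of Lin, Tegmark and Rolnick [9]. Here it acts inside an estimator, so it is subject to feedback from later gates.

## 3. METHODOLOGY

We first express the bias as a nonlinear projection and then state the bounds. Full proofs are in the Appendix.

### 3.1 The Limit of the Estimate

The cumulant generating function of an innovation is $\phi(s)=\log\Gamma(1-s)-\gamma_Es$ for $s<1$, and $+\infty$ otherwise. Its derivative is
$$\phi'(s)=\sum_{n\ge1}\frac{s}{n(n-s)}.$$
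For $y\in\ell_2$, put $\Phi(y)=\sum_n\phi(y_n)$.

List the innovations before time $t$ as a sequence $\xi$. By stability there are linear maps $G,H$ into $\ell_2$ with $\mathbf vX=\langle G\mathbf v,\xi\rangle$ and $\beta Z=\langle H\beta,\xi\rangle$. In particular, $\|\mathbf v\|_X=\|G\mathbf v\|$.

Let $V$ be the range of $G$, let $P$ be the orthogonal projection onto $V$, and put $W=P^\perp H\mathbb R^d$. For $\eta\in W$, let $\rho(\eta)$ be the minimizer of $\Phi$ on $\eta+V$, whenever the minimum is finite.

**LEMMA 3.1.** *If the misfit is finite, then $\widehat A_T$ converges almost surely. With $\eta_i=-P^\perp HB_i$ and $\rho_i=\rho(\eta_i)$,*
$$GL_i=P\rho_i+PHB_i,\qquad P\phi'(\rho_i)=0.\tag{4}$$
*The loss of expected log-likelihood in series $i$ is $\Phi(\rho_i)$. If all $\rho_i$ lie within $\varepsilon$ of one $k$-dimensional subspace, then $e_{k+d}(L)\le\varepsilon$.*

The term $PHB_i$ is the least squares bias. The term $P\rho_i$ is what linearization discards.

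### 3.2 Bounds on the Approximation Error

**THEOREM 3.2.** *For every $h>0$ there is $C=C(h)$ such that every stable Gumbel GLARP with misfit at most $h$ satisfies*
$$e_k(L)\le (Cd)^{2^{j-1}}\,k^{-(j+1)/2}\qquad\text{for all integers } j\ge0,\ k\ge d.$$

*Proof sketch.* We enclose the $\rho_i$ in an ellipsoid and bound the decay of its semi-axes. Raising the hidden loadings gradually from zero gives decay $k^{-1/2}$. Next, a coordinatewise product of two ellipsoids decays faster than its factors by an extra $k^{-1/2}$, at the cost of multiplying their constants. Equation (4) writes $\rho_i$ as a $d$-dimensional term plus such a product, so the improvement can be repeated indefinitely.

Every bound with $j\ge1$ is attained on the range where it is the smallest.

**THEOREM 3.3.** *For every $h>0$ and integer $j\ge1$ there is $c=c(h,j)>0$ with the following property. Whenever $r^{2^{j-1}}\le k\le r^{2^j}$, some stable Gumbel GLARP with one lag, $r$ hidden series, $p\le k/c$ observed series and misfit at most $h$ has*
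$$e_k(L)\ge c\,r^{2^{j-1}}k^{-(j+1)/2}.$$

For a fixed number of hidden series, the decay is eventually faster than any power.

**THEOREM 3.4.** *Fix $h>0$ and $d\ge1$. There are $c,C>0$, depending only on $h$ and $d$, such that for every $k\ge d$:*

1. *Every stable Gumbel GLARP with $rK=d$ and misfit at most $h$ has $e_k(L)\le C\exp(-ck^{1/d})$.*
2. *Some such model with $K=1$ and $p\le Ck$ has $e_k(L)\ge\exp(-Ck^{1/d})$.*

*Proof sketch for the lower bounds.* We build a network whose bias evaluates a given multiplication circuit on the loadings $B_i$. Balanced trees give Theorem 3.3. A circuit that computes all monomials up to a given degree in each variable gives Theorem 3.4.

Both lower bounds also hold with Euclidean row norms in (2).

Moving every coefficient of a one-lag example to lag $K$ produces $K$ independent interleaved copies, with the same bias at lag $K$ and zero bias at other lags. So the power laws of Table 1 remain sharp for every fixed $K$ and $k\ge rK$, with constants that also depend on $K$.

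## 4. EXAMPLES

### 4.1 Circuit Networks

A *circuit* has $r$ inputs followed by an ordered list of gates. Inputs and gates are its *nodes*. Each gate $g$ receives two wires from earlier nodes $g'$ and $g''$, possibly equal, with weights $w'_g,w''_g>0$. The squared weights of the wires leaving any node must sum to at most one.

Given a circuit and a finite set $\mathcal B\subset\mathbb R^r$, define a one-lag GLARP with three layers.

1. **Sources.** For each gate $g$ and each of the four triples $s\in\{\pm1\}^3$ with $s_0s_1s_2=1$, there is an observed series of pure noise.
2. **Nodes.** Each node has a series, hidden for inputs and observed for gates. Source $(g,s)$ enters the series of $g,g',g''$ with coefficients $s_0,\ s_1w'_g,\ s_2w''_g$. The last two are added if $g'=g''$.
3. **Responses.** For each $\beta\in\mathcal B$ there is an observed series with conditional mean $-\beta^\top\mathbf z(t-1)$.

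The evolution matrix is nilpotent, so the model is stable. Each column of $A$ has at most three non-zero entries. The three sign patterns are orthogonal, so $\operatorname{Cov}(Z,X)=0$ and linearization predicts no bias at all.

**LEMMA 4.1.** *For each $h>0$ there is $\beta_0>0$, independent of the circuit, with the following property. If $\|\beta\|\le\beta_0$ on $\mathcal B$, the misfit is at most $h$. The row of $L$ for response $\beta$ is supported on the gates, and its entries $q_g(\beta)$ do not depend on $\mathcal B$. With $q_u=\beta_u$ for inputs $u$, they satisfy*
$$\tfrac13\,w'_gw''_g\,|q_{g'}q_{g''}|\ \le\ |q_g|\ \le\ 3\,w'_gw''_g\,|q_{g'}q_{g''}|.\tag{5}$$

### 4.2 The First Breakpoint

Let $r$ be even and split the inputs into two halves. Use one gate for each of the $r^2/4$ cross pairs, with all weights $(r/2)^{-1/2}$. Give each pair a response with loading $\beta_0/\sqrt2$ on its two inputs.

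By (5), each response acquires exactly one false parent, with weight of order $1/r$. So $L$ contains a diagonal submatrix of size $r^2/4$ with entries of order $1/r$. This is the error at the first breakpoint of Table 1.

## 5. CONCLUSION

For stable Gumbel processes with bounded misfit, the impact of hidden series on the maximum likelihood estimate is approximately low-rank, and Table 1 gives the sharp worst-case trade-off. The lower bounds are specific to this estimator, since least squares has a bias of rank at most $rK$ in the same model.

Two questions remain open. For $K>1$ and fixed $r$, we only place the exponent in Theorem 3.4 between $1/(rK)$ and $1/r$. Also, our constants do not match when $j$ grows with $r$.

## Appendix

The function $\phi$ is non-negative and strictly convex on $(-\infty,1)$, and it tends to infinity at both ends. So $I=\{\phi\le h\}$ is a compact interval containing $0$. Put
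$$\lambda=\min_I\phi'',\qquad \Lambda=\max_I\max(\phi'',\phi'''),\qquad R=\max\bigl(1,\sqrt{2h/\lambda}\bigr).$$
Since $\phi(s)\ge\lambda s^2/2$ on $I$,
$$\Phi(y)\le h\ \Longrightarrow\ y_n\in I\text{ for all }n,\ \text{ and }\ \|y\|\le R.\tag{6}$$
For misfit at most $h$, Lemma 3.1 then gives $\|\eta_i\|\le\|\rho_i\|\le R$ and $e_d(L)\le R$.

### Proof of Lemma 3.1

Independence gives $\log\mathbb Ee^{\langle y,\xi\rangle}=\Phi(y)$ for finitely supported $y$. Fatou's lemma and Jensen's inequality extend this to all $y\in\ell_2$. The map $G$ is injective, because the innovations at the most recent lag used by $\mathbf v$ appear in $\mathbf vX$ with the coefficients of $\mathbf v$ at that lag.

The function $\Phi$ is lower semicontinuous and has bounded sublevel sets by (6). On its domain, the open set $\{y:y_n<1\text{ for all }n\}$, it is differentiable and strictly convex. Hence $\rho(\eta)$ exists and is unique whenever $\Phi$ is finite somewhere on $\eta+V$. It is characterized by $P\phi'(\rho)=0$.

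The candidate row $A_i+\mathbf v$ has residuals $\epsilon_t=\xi_i(t)+B_iZ-\mathbf vX$. Write bars for time averages. With intercept $c$, the average negative log-likelihood is $\overline{\epsilon-c}+\overline{e^{c-\epsilon}}$. Its minimum over $c$ is
$$1+\overline{\epsilon}+\log\overline{e^{-\epsilon}}.$$
This is convex in $\mathbf v$. By the ergodic theorem, for each $\mathbf v$ it converges almost surely to $1+\phi(-1)+\Phi(G\mathbf v-HB_i)$. The expected negative log-likelihood of the full model is $1+\phi(-1)$.

Convex functions that converge to finite values on a dense subset of an open convex set converge uniformly on its compact subsets [13, Theorem 10.8]. Apply this near the unique minimizer of the limit. By convexity, the empirical minimizers converge to it.

Therefore $GL_i-HB_i=\rho_i$, and applying $P$ gives (4). The last claim follows because the vectors $PHB_i$ span at most $d$ dimensions. ∎

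### Proof of Theorem 3.2

For a finite-rank operator $T$, put $|T|_a=(\sum_ns_n(T)^{1/a})^a$ for $a>0$, and $|T|_0=\|T\|$. Thus $|T|_{1/2}$ is the Frobenius norm and $|T|_1$ is the nuclear norm. We use three standard facts [6, 11]:

- $|ST|_{a+b}\le|S|_a|T|_b$ for $a,b\ge0$.
- $|S\otimes T|_a=|S|_a|T|_a$.
- $\operatorname{tr}(S+T)^t\le\operatorname{tr}S^t+\operatorname{tr}T^t$ for positive semidefinite $S,T$ and $0<t\le1$.

For a family $f=(f_1,\dots,f_p)$ in $\ell_2$, define
$$\mathcal E_a(f)=\inf\{|T|_a:\ T:\mathbb R^N\to\ell_2,\ \text{each } f_i=Tu_i\text{ for some }\|u_i\|\le1\},$$
where $N$ is arbitrary. This quantity is finite. Operations on families are performed separately for each $i$.

The definition gives $\mathcal E_0(f)=\max_i\|f_i\|$ and $\mathcal E_a(Pf)\le\mathcal E_a(f)$. If $f$ lies in a $d$-dimensional space, then $\mathcal E_a(f)\le d^a\mathcal E_0(f)$. Finally, $s_{k+1}(T)\le|T|_a(k+1)^{-a}$, so Lemma 3.1 gives
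$$e_{k+d}(L)\le\mathcal E_a(\rho)\,(k+1)^{-a},\qquad \rho=(\rho_1,\dots,\rho_p).\tag{7}$$

**LEMMA A.1.** *For $a\ge1/2$:*

(a) $\mathcal E_{1/2}(f+g)\le\mathcal E_{1/2}(f)+\mathcal E_{1/2}(g)$, *and* $\mathcal E_a(f+g)\le2^{a+1/2}\max(\mathcal E_a(f),\mathcal E_a(g))$.

(b) $\mathcal E_{1/2}(f\circ g)\le\mathcal E_{1/2}(f)\,\mathcal E_0(g)$.

(c) $\mathcal E_{a+1/2}(f\circ g)\le\mathcal E_a(f)\,\mathcal E_a(g)$.

*Proof.* Let $f_i=Su_i$ and $g_i=Tv_i$ with $\|u_i\|,\|v_i\|\le1$.

(a) The operator $[S/\sqrt t,\ T/\sqrt{1-t}]$ maps $(\sqrt t\,u_i,\sqrt{1-t}\,v_i)$ to $f_i+g_i$. Optimizing $t$ gives the first claim. For the second, take $t=1/2$ and apply the trace inequality to $2SS^\top+2TT^\top$ with exponent $1/(2a)$.

(b) Let $S*T$ be the operator whose $n$th row is $S_n\otimes T_n$. It maps $u_i\otimes v_i$ to $f_i\circ g_i$, and
$$|S*T|_{1/2}^2=\sum_n\|S_n\|^2\|T_n\|^2\le|S|_{1/2}^2\,|T|_0^2 .$$

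(c) The nuclear norm is at most the sum of the row norms, so
$$|S*T|_1\le\sum_n\|S_n\|\|T_n\|\le|S|_{1/2}|T|_{1/2}.$$
Use the singular value decomposition to write $S=S'S''$, where $S'$ has singular values $s_n(S)^{1/(2a)}$ and $S''$ has singular values $s_n(S)^{1-1/(2a)}$. Then $|S'|_{1/2}|S''|_{a-1/2}=|S|_a$. Split $T$ in the same way. Since $S*T=(S'*T')(S''\otimes T'')$,
$$|S*T|_{a+1/2}\le|S'*T'|_1\,|S''\otimes T''|_{a-1/2}\le|S|_a|T|_a.\qquad∎$$

For $m\ge1$, put $\psi_m(s)=\sum_{n\ge1}s/(n^m(n-s))$. Then $\psi_1=\phi'$ and $|\psi_m|\le|\phi'|$. With $\zeta$ the Riemann zeta function,
$$\psi_m(s)=\zeta(m+1)\,s+s\,\psi_{m+1}(s),\qquad 1<\zeta(m+1)<2.\tag{8}$$
Let $\Psi(s)=s\psi_2(s)/\zeta(2)=\phi'(s)/\zeta(2)-s$. The condition $P\phi'(\rho(\eta))=0$ becomes
$$\rho(\eta)=\eta-P\Psi(\rho(\eta)).\tag{9}$$

**Step 1: the exponent 1/2.** Let $J=\lceil2\Lambda^2R/\lambda\rceil$ and $f^n_i=\rho(n\eta_i/J)$ for $0\le n\le J$. Then $f^0=0$ and $f^J=\rho$. By convexity $\Phi(f^n_i)\le\Phi(n\rho_i/J)\le h$, so (6) applies to each $f^n_i$.

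Fix $i$ and $n$, and write $x=f^n_i$ and $y=f^{n+1}_i$. We have $y-x\in\eta_i/J+V$ and $\phi'(y)-\phi'(x)\perp V$. Hence
$$\lambda\|y-x\|^2\le\langle\phi'(y)-\phi'(x),\,y-x\rangle=\langle\phi'(y)-\phi'(x),\,\eta_i/J\rangle\le\Lambda\|y-x\|R/J .$$
So $\Lambda\|y-x\|\le1/2$.

On $I$ we have $|\Psi'(s)|\le\Lambda|s|$. Thus, in each coordinate,
$$|\Psi(y)-\Psi(x)|\le\Lambda|y-x|\max(|x|,|y|).$$
Assign each coordinate of this difference to whichever of $x,y$ is larger in modulus there. This gives
$$\Psi(y)-\Psi(x)=x\circ e+y\circ e',\qquad \|e\|,\|e'\|\le1/2.$$
Subtract the instances of (9) for $n$ and $n+1$, and apply Lemma A.1(a,b):
$$\mathcal E_{1/2}(f^{n+1})\le\mathcal E_{1/2}(f^n)+R\sqrt d+\tfrac12\mathcal E_{1/2}(f^n)+\tfrac12\mathcal E_{1/2}(f^{n+1}).$$
Therefore $\mathcal E_{1/2}(f^{n+1})\le3\mathcal E_{1/2}(f^n)+2R\sqrt d$, and so $\mathcal E_{1/2}(\rho)\le3^JR\sqrt d$.

**Step 2: raising the exponent.** Let $M_j$ be the supremum of $\mathcal E_{(j+1)/2}$ over the families $\rho,\psi_1(\rho),\psi_2(\rho),\dots$. Since $\mathcal E_0(\psi_m(\rho))\le\Lambda R$, equation (8), Lemma A.1(a,b) and Step 1 give
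$$M_0\le(2+\Lambda R)\,3^JR\sqrt d.$$

Now put $a=(j+2)/2$. Lemma A.1(c) gives $\mathcal E_a(\rho\circ\psi_m(\rho))\le M_j^2$ for every $m$. By (9) and Lemma A.1(a),
$$\mathcal E_a(\rho)\le2^{a+1/2}\max(Rd^a,M_j^2).$$
By (8),
$$\mathcal E_a(\psi_m(\rho))\le2^{a+1/2}\max\bigl(2\mathcal E_a(\rho),M_j^2\bigr).$$
Together these give $M_{j+1}\le2^{j+4}\max(Rd^a,M_j^2)$. For $\widetilde M_j=2^{j+5}M_j$, this reads
$$\widetilde M_{j+1}\le\max\bigl(2^{2j+10}Rd^{(j+2)/2},\ \widetilde M_j^2\bigr).$$

Take $C_0=(32(2+\Lambda R)3^JR)^2\ge2^{10}R^2$. Then $\widetilde M_0\le(C_0d)^{1/2}$, and the first term of the maximum is at most $(C_0d)^{j+1}\le(C_0d)^{2^j}$. Induction gives $M_j\le(C_0d)^{2^{j-1}}$.

For $k\ge2d$ we have $k-d+1\ge k/2$, so (7) proves the theorem with $C=2C_0$. For $d\le k<2d$, the claimed bound is at least $C_0^{1/2}\ge R\ge e_k(L)$. ∎

### Proof of Lemma 4.1

Rows other than the responses have $B_i=0$, and hence zero bias and zero misfit.

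At time $t-1$ the three layers depend on disjoint sets of innovations. So the objective $\Phi(G\mathbf v-HB_i)$ splits over the layers, and the optimal coefficients on sources and responses are zero. The gate coefficients minimize
$$\sum_{\text{nodes }u}\phi(q_u)+\sum_{\text{gates }g}F(q_g,\,w'_gq_{g'},\,w''_gq_{g''}),\qquad F(a,b,c)=\sum_{s_0s_1s_2=1}\phi(s_0a+s_1b+s_2c).\tag{10}$$
This objective does not involve $\mathcal B$, and $F$ is symmetric in its arguments.

We have $\phi''(0)=\zeta(2)$ and $\phi'''(0)=2\zeta(3)$. Choose $\delta\in(0,1/6]$ so that $\phi''\in[1,2]$ and $\phi'''\in[2,3]$ on $[-3\delta,3\delta]$. Put $\beta_0=\min(\delta/4,\sqrt{h/5})$.

When all gate values are zero, the arguments of $\phi$ in (10) have squared sum at most $5\|\beta\|^2$. Hence the minimum of (10) is at most $5\|\beta\|^2\le h$. It is also below $\delta^2/2\le\phi(\pm\delta)$, so $|q_u|<\delta$ at every node.

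Let $|a|,|b|,|c|\le\delta$. The mean value theorem gives $\partial_1F(a,b,c)-\partial_1F(0,b,c)=\kappa a$ with $\kappa\in[4,8]$. Also,
$$\partial_1F(0,b,c)=\phi'(b+c)+\phi'(-b-c)-\phi'(b-c)-\phi'(c-b)=\int_{-b}^b\!\int_{-c}^c\phi'''(x+y)\,dy\,dx .$$
Therefore
$$\partial_1F(a,b,c)=\kappa a+\mu bc,\qquad\kappa\in[4,8],\quad\mu\in[8,12].$$

We prove (5) from the last gate backwards. The derivative of (10) in $q_g$ vanishes, and it has three kinds of terms.

- The term $\phi'(q_g)$ is $q_g$ times a number in $[1,2]$.
- Gate $g$ itself contributes $\kappa q_g+\mu w'_gw''_gq_{g'}q_{g''}$.
- Consider a wire of weight $w$ from $g$ to a gate $v$, whose other wire has weight $\bar w$ and comes from $u$. It contributes $\kappa'w^2q_g+\mu'w\bar wq_vq_u$. By (5) at $v$, the second summand has modulus at most $36\delta^2w^2|q_g|\le w^2|q_g|$. So the contribution is $q_g$ times a number in $[3w^2,9w^2]$.

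The squared weights leaving $g$ sum to at most one. Hence
$$a_gq_g+\mu w'_gw''_gq_{g'}q_{g''}=0,\qquad a_g\in[5,19].$$
Since $\mu/a_g\in[1/3,3]$, this proves (5). ∎

### Proof of Theorem 3.3

Put $m=\lfloor r/2^{j+1}\rfloor$. For $r\ge r_0(j)$ we have $m\ge2$ and $m^{2^{j+1}}\ge2r^{2^j}\ge2k$. Only finitely many pairs $(r,k)$ have $r<r_0(j)$. These are covered by Theorem 3.4(2), which is proved independently below.

Choose $n$ with $m^{n-1}<2k\le m^n$, so that $2\le n\le2^{j+1}$. Put $\Delta=\lceil2k/m^{n-1}\rceil\le m$ and $N=m^{n-1}\Delta$. Then $2k\le N\le4k$.

Let $i=\lceil\log_2n\rceil$. Take a full binary tree with $2^i-n$ leaves at depth $i-1$ and $2n-2^i$ leaves at depth $i$. Its leaf depths sum to $E=n(i+1)-2^i$. Mark a vertex $\star$ at depth $i-1$ whose children are leaves.

Attach a set $S_\tau$ of circuit nodes to each vertex $\tau$:

- Leaves get disjoint blocks of $m$ inputs.
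- The vertex $\star$ gets one gate for each edge of a $\Delta$-regular bipartite graph between its children's blocks.
- Every other internal vertex gets one gate for each pair consisting of one node from each child's set.

Give each wire the weight $1/\sqrt{f}$, where $f$ is the number of wires leaving its starting node. The product of a gate's two weights is then $1/\Delta$ at $\star$, and $|S_\tau|^{-1/2}$ at every other internal vertex $\tau$.

Let $n_\tau$ count the leaves below $\tau$. Then $|S_\tau|=m^{n_\tau}$, multiplied by $\Delta/m$ if $\tau$ is $\star$ or one of its $i-1$ ancestors. In particular, the root has $N$ gates. The sum of $n_\tau$ over internal vertices is $E$. So the product of all the weights in the formula computed by a root gate is
$$m^{-E/2}(\Delta/m)^{-1-(i-1)/2}=m^{2^{i-1}}N^{-(i+1)/2}.$$

Each root gate depends on $n$ inputs, and distinct root gates depend on distinct sets. For each root gate, include a response whose $\beta$ equals $\beta_0/\sqrt n$ on those inputs and zero elsewhere. Then $p\le5nN+N=O_j(k)$.

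By (5), a gate vanishes if any input below it vanishes. Thus the submatrix of $L$ indexed by responses and root gates is diagonal. Its diagonal entries have modulus at least
$$\omega=\bigl(\beta_0/(3\sqrt n)\bigr)^n\,m^{2^{i-1}}N^{-(i+1)/2}\ \ge\ c(h,j)\,r^{2^{i-1}}k^{-(i+1)/2}.$$
By the Eckart–Young theorem, any rank-$k$ approximation of this submatrix has squared Frobenius error at least $(N-k)\omega^2\ge N\omega^2/2$. So some row has error at least $\omega/\sqrt2$.

Finally, increasing $i$ by one multiplies $r^{2^{i-1}}k^{-(i+1)/2}$ by $(r^{2^i}/k)^{1/2}$. On the stated range of $k$, this expression is therefore smallest at $i=j$. ∎

### Proof of Theorem 3.4

**LEMMA A.2.** *There is $\theta=\theta(h)>0$ with the following property. If $\Phi(\rho(\eta))\le h$, then $u\mapsto\rho(\eta+u)-\rho(\eta)$ extends holomorphically to the ball $\|u\|<\theta$ in the complexification of $W$, and it has norm at most one there.*

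*Proof.* Write $\rho=\rho(\eta)$ and $\mathsf D=\operatorname{diag}(\phi''(\rho_n))$. Define $Q$ by
$$\phi'(\rho+y)=\phi'(\rho)+\mathsf Dy+Q(y).$$
The function $\phi'$ is holomorphic near the compact set $I$. So there is $\delta=\delta(h)\le1$ such that $Q$ is holomorphic and $(\lambda/4)$-Lipschitz on the complex ball $\|y\|\le\delta$, with $Q(0)=0$.

The restriction of $P\mathsf D$ to $V$ has an inverse of norm at most $1/\lambda$. For $v$ in the complexification of $V$, the equation $P\phi'(\rho+u+v)=0$ reads
$$v=-(P\mathsf D|_V)^{-1}P\bigl(\mathsf Du+Q(u+v)\bigr).$$
For $\|u\|<\theta=\lambda\delta/(4\Lambda)$, the right side maps the ball $\|v\|\le\delta/2$ into itself and is a $1/4$-contraction. Its iterates from zero are holomorphic in $u$ and converge uniformly. For real $u$ the fixed point is real, so $\rho+u+v=\rho(\eta+u)$. Also $\|u+v\|\le\delta\le1$. ∎

**Upper bound.** The $\eta_i$ lie in a ball of radius $R$ in $W$. Cover them by at most $(1+4R/\theta)^d$ balls of radius $\theta/2$, centered at some of the $\eta_i$.

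On each ball, Cauchy's estimate bounds the degree-$m$ part of the Taylor series of $\rho$ by $2^{-m}$ for $m\ge1$. The Taylor polynomial of degree $n$ therefore has error at most $2^{-n}$. Its values lie in a space of dimension at most $\binom{n+d}{d}$. By Lemma 3.1,
$$e_k(L)\le2^{-n}\qquad\text{whenever }k\ge d+(1+4R/\theta)^d\binom{n+d}{d}.$$
Together with $e_d(L)\le R$, this proves part 1.

**Lower bound.** Here $K=1$ and $d=r$, and constants depend only on $h$ and $r$. Let $n$ be the least integer with $N=(n+1)^r-r-1\ge2k$. Put $m=2rn$, so that $m=O(k^{1/r})$ and $N\le2^m$.

*The circuit.* Index the nodes by $\alpha\in\{0,\dots,n\}^r\setminus\{0\}$, with the unit vectors as inputs. This leaves $N$ gates. Split each gate as $\alpha=\alpha'+\alpha''$, with both parts non-zero and $\|\alpha'-\alpha''\|_\infty\le1$, and wire it to $\alpha'$ and $\alpha''$.

A node $u$ feeds only gates $2u+e$ with $e\in\{-1,0,1\}^r$, through at most $3^r+1\le4^r$ wires. So we may give every wire weight $2^{-r}$. With $c_1=4^{-r}/3$, induction using (5) gives
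$$c_1^{|\alpha|}\,|\beta^\alpha|\le|q_\alpha(\beta)|\le|\beta^\alpha|\qquad(\|\beta\|\le\beta_0).\tag{11}$$

*The Taylor coefficients.* The vector $q(\beta)\in\mathbb R^N$ of gate values consists of coordinates of $\rho(P^\perp H\beta)$, namely the coefficients of the gates' own innovations. Also $\|H\beta\|\le\sqrt5\|\beta\|$. Apply Lemma A.2 at $\eta=0$. It shows that $q$ is holomorphic, with norm at most one, on a polydisc of radius $\vartheta\le\min(1,\beta_0/\sqrt r)$, where $\vartheta$ does not depend on $n$.

Let $U$ be the $N\times N$ matrix whose row $U_\alpha$ is the coefficient of $\beta^\alpha$ in $q$, for each gate $\alpha$. By (11), the series of $q_\alpha$ is divisible by $\beta^\alpha$, and the coefficient of $\beta^\alpha$ has modulus at least $c_1^m$. So $U$ is triangular when the gates are ordered by degree, and $|\det U|\ge c_1^{mN}$.

Cauchy's estimate gives $\|U\|\le\sqrt N\vartheta^{-m}\le C_1^m$, where $C_1=2/\vartheta$. Hence $c_1^{mN}\le C_1^{mk}s_{k+1}(U)^{N-k}$. Since $k\le N/2$,
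$$s_{k+1}(U)\ge c_2^m,\qquad c_2=c_1^2/C_1.\tag{12}$$

*The responses.* Take $\mathcal B=t\{1/m,2/m,\dots,1\}^r$, where $0<t\le\vartheta/2$ is fixed below. Then $p=5N+m^r=O(k)$.

Suppose a matrix of rank $k$ approximates every row of $L$ within Euclidean distance $\varepsilon$. Then some orthogonal projection $\Pi$ on $\mathbb R^N$, with kernel of dimension at most $k$, satisfies $\|\Pi q(\beta)\|\le\varepsilon$ on $\mathcal B$. The Taylor polynomial of $\Pi q$ of total degree $m-1$ therefore has norm at most $\varepsilon+2(t/\vartheta)^m$ on $\mathcal B$.

Consider the Lagrange basis polynomials for the points $1/m,\dots,1$. The absolute values of all their coefficients sum to at most
$$\sum_{a=1}^m\frac{(2m)^{m-1}}{(a-1)!\,(m-a)!}=\frac{(4m)^{m-1}}{(m-1)!}\le(4e)^m .$$
Interpolating in each of the $r$ variables gives
$$t^{|\alpha|}\|\Pi U_\alpha\|\le(4e)^{rm}\bigl(\varepsilon+2(t/\vartheta)^m\bigr).$$

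Every gate has $|\alpha|\le m/2$, and $U-U\Pi$ has rank at most $k$. With $C_2=2(4e)^r$, inequality (12) yields
$$c_2^m\le\|U\Pi\|\le(C_2/\sqrt t)^m\,\varepsilon+2\,(C_2\sqrt t/\vartheta)^m .$$
Fix $t$ so that $C_2\sqrt t/\vartheta\le c_2/4$. The last term is then at most $c_2^m/2$, and so
$$\varepsilon\ge\tfrac12\,(c_2\sqrt t/C_2)^m\ge\exp(-Ck^{1/r}).\qquad∎$$
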